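# Optimal rates of convex aggregation in $L^p$-norm for the regression model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $M$ bounded functions and $n$ observations from a regression model, convex aggregation seeks an estimator that is nearly as close to the regression function as the best convex combination of these functions. The optimal remainder is classical for the $L^2$-error. We determine it for the $L^p$-error, for every $p\in(2,\infty)$ and all $n$ and $M$, up to constants depending only on $p$ and with no assumption on the design. The rate changes form at $p=4$. For $p<4$, it is $(M^{2-p/2}/n)^{1/p}$ when $M\le\sqrt n$, and it equals the $L^2$ rate otherwise. For $p\ge4$, it exceeds the rate of model selection by a logarithmic factor, which cannot be removed. A procedure without tuning parameters attains these rates, whereas least squares misses them by a power of $n$. We also obtain the optimal worst-case $L^p$ rates for the unit ball of a bounded kernel.

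**Keywords:** Regression, Aggregation, $L^p$-error, Minimax rates

## 1 Introduction

Many learning procedures need a regression estimate that is accurate in a norm stronger than $L^2$. Let $(X,Y)\in\mathcal X\times\mathbb R$ satisfy
$$Y=f^*(X)+\xi,\qquad \mathbb E[\xi\mid X]=0 .$$
For any fixed function $f$,
$$\mathbb E[(Y-f(X))^2\mid X]-\operatorname{Var}(Y\mid X)=(f-f^*)^2(X).$$
A method that learns from squared residuals therefore inherits a squared bias equal to $\|f-f^*\|_4^4$. Similarly, under a covariate shift with a square-integrable density ratio, the $L^2$-error on the new population is controlled by the $L^4$-error on the old one.

For bounded functions, one can always use $\|f-f^*\|_p^p\le C\|f-f^*\|_2^2$. For the convex hull of a large dictionary, this turns an $L^2$ rate of about $n^{-1/4}$ into an $L^4$ rate of about $n^{-1/8}$. We ask how much of this loss is unavoidable when neither the dictionary nor the design is restricted.

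### 1.1 Related work

Three lines of work are relevant.

**Aggregation in $L^2$.** Convex aggregation goes back to Juditsky and Nemirovski [12]. Tsybakov [16] found the optimal remainder for the squared $L^2$-error. It is $M/n$ if $M\le\sqrt n$, and $\sqrt{\log(eM/\sqrt n)/n}$ otherwise. Lecué [13] proved that least squares attains it in the bounded model. Aggregation for the prediction loss $|Y-f(X)|^p$, as in [3], is a different problem, since the minimizer of that loss is in general not $f^*$.

**Aggregation in other norms.** Selection in $L^1$ is well understood for densities [6, 7]. The closest work to ours is that of Goldenshluger [11], in the Gaussian white noise model. For convex aggregation in $L^p$ with $p>2$, his Corollary 4 gives leading constant 3 and a remainder of order $Q\sqrt{M\log(n)/n}$. Here $Q$ is the largest value of $(\|w\|_{2p-2}/\|w\|_p)^{p-1}$ over differences $w$ of elements of a net of the hull. Boundedness of the dictionary does not control $Q$, and the bound is uninformative for $M\ge n$. His lower bound on the remainder concerns model selection, for which it points to the rate $(\log(M)/n)^{1/p}$. To our knowledge, the optimal rate of convex aggregation was not known for any $p>2$.

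**Two-step estimators.** Residual-based variance estimation [8] and orthogonal statistical learning [9] both start by fitting a nuisance regression. The bounds of [9] involve its $L^4$-error, which is reduced to the $L^2$-error through a moment comparison assumption. Our results bound the $L^4$-error without such an assumption.

### 1.2 Main contribution

Let $L=\log(2M)$ and $\ell=\log(eM/\sqrt n)$. We prove that the optimal rate of convex aggregation in $L^p$ is
$$
\varphi_p(n,M)=1\wedge
\begin{cases}
\left(M^{2-p/2}/n\right)^{1/p} & \text{if } 2\le p<4,\ M\le\sqrt n,\\[3pt]
\left(\ell/n\right)^{1/4} & \text{if } 2\le p<4,\ M>\sqrt n,\\[3pt]
\left(\dfrac Ln\,\log\Big(e+\dfrac{n\wedge M}{L}\Big)\right)^{1/p} & \text{if } p\ge4 .
\end{cases}
$$
The upper and lower bounds match, logarithms included. We also show that least squares is polynomially suboptimal for every $p>2$, and we extend the rates to kernel classes.

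### 1.3 Outline

Section 2 defines the estimators and Section 3 states the results. The proofs are in the Appendix.

**Notations.** We write $[M]=\{1,\dots,M\}$, and $\Lambda^M$ for the simplex. The empirical mean is $P_n$. The norms $\|\cdot\|_p$ and $\|\cdot\|_{p,n}$ are those of $L^p(P_X)$ and $L^p(P_n)$. The risk of an estimator $\tilde f$ is
$$\mathcal R_p(\tilde f)=\big(\mathbb E\|\tilde f-f^*\|_p^p\big)^{1/p}.$$
We set $\psi(t)=|t|^{p-2}t$ and apply it coordinatewise to vectors. Mutual information is denoted by $I(\cdot\,;\cdot)$. The positive constants $c$ and $C$ depend at most on $p$ and may change from line to line.

## 2 Aggregation estimators

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The dictionary $f_1,\dots,f_M$ is fixed. If it was trained on an independent sample, all statements hold conditionally on that sample.

We compare two candidates $f$ and $h$ through the residuals of their midpoint:
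$$T_n(f,h)=\frac1n\sum_{i=1}^n\psi\big(h(X_i)-f(X_i)\big)\Big(Y_i-\frac{f(X_i)+h(X_i)}2\Big).$$
Note that $T_n(f,h)=-T_n(h,f)$. For a class $\mathcal F$, we take a measurable
$$\hat f_{\mathcal F}\in\operatorname*{argmin}_{f\in\mathcal F}\ \max_{h\in\mathcal F}T_n(f,h).\tag{1}$$
The test functions $\psi(h-f)$ appear in [11], and Baraud [4] studies min–max criteria of this type for densities. What is new here is the analysis. For $p=2$, the estimator (1) is least squares.

### 2.1 Model selection aggregation

The estimator $\hat f_{\mathtt{MS}}$ is (1) with $\mathcal F=\{f_1,\dots,f_M\}$. It serves as a benchmark.

### 2.2 Convex aggregation

Let $f_\lambda=\sum_j\lambda_jf_j$. The estimator $\hat f_{\mathtt C}$ is (1) with $\mathcal F=\{f_\lambda:\lambda\in\Lambda^M\}$. It uses neither $P_X$ nor the noise level.

## 3 Main results

### 3.1 Assumptions

**Assumption 1.** The functions $f^*,f_1,\dots,f_M$ take values in $[-1,1]$.

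**Assumption 2.** Either $|Y|\le1$, or $\xi=\sigma(X)Z$, where $0\le\sigma\le1$ and $Z$ is standard normal and independent of $X$.

The distribution $P_X$ is arbitrary. Throughout, $n\ge1$, $M\ge2$ and $2\le p<\infty$.

### 3.2 Upper bounds for $\hat f_{\mathtt C}$ and $\hat f_{\mathtt{MS}}$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathcal R_p(\hat f_{\mathtt C})\le4\min_{\lambda\in\Lambda^M}\|f_\lambda-f^*\|_p+C\varphi_p(n,M),$$
$$\mathcal R_p(\hat f_{\mathtt{MS}})\le4\min_{j\in[M]}\|f_j-f^*\|_p+C\,(1\wedge L/n)^{1/p}.$$

The second bound is elementary, and the substance of the theorem is the first. We outline its proof. For $U\subset[-1,1]^n$, $K>0$ and a standard Gaussian vector $g$, put
$$\mathcal G_K(U)=\mathbb E\sup_{u\in U}\sum_{i=1}^n\big(Kg_i\psi(u_i)-|u_i|^p\big).$$
Both the in-sample error and the passage to $P_X$ reduce to the following estimate.

**Proposition 1.** *Let $v_1,\dots,v_M\in[-1,1]^n$ and $U=\operatorname{conv}\{\pm v_j\}$. If $\varphi_p(n,M)<1$, then*
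$$\mathcal G_K(U)\le C_{p,K}\,n\,\varphi_p(n,M)^p.$$

To prove it, we treat the maximizer $u$ as a random vector and approximate it by vectors that carry little information about $g$. Coordinates on which $\mathbb Eu_i^2$ is small are handled using only the dimension of $U$. On the other coordinates, we sample from the convex weights when $p<4$. When $p\ge4$, we encode all the level sets of $u$ through one run of a multiplicative weights algorithm, so that all scales share a single budget.

As an example, consider linear regression with covariates in $[-1,1]^M$ and a coefficient vector in the unit $\ell_1$-ball. Theorem 1 gives
$$\mathbb E\|\hat f_{\mathtt C}-f^*\|_4^4\le C\log^2(2M)/n$$
for every design. The squared bias of the squared residuals is thus nearly parametric, even when the squared $L^2$-error is of order $n^{-1/2}$.

### 3.3 Lower bounds

**Theorem 2.** *For every $M$ there is a dictionary with values in $[-1,1]$ such that, for all $n$ and $p$, some design $P_X$ satisfies*
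$$\inf_{\tilde f}\ \sup_{f^*\in\{f_\lambda:\lambda\in\Lambda^M\}}\mathcal R_p(\tilde f)\ge c\,\varphi_p(n,M).$$
*The infimum is over all estimators, which may depend on $P_X$. The bound holds both for $Y\in\{-1,1\}$ and for standard Gaussian noise. The same statement holds for $f^*\in\{f_1,\dots,f_M\}$ with the rate $(1\wedge L/n)^{1/p}$.*

The approximation error is zero here, so no choice of leading constant can improve the remainders of Theorem 1.

The dictionary consists of Walsh functions. For $p<4$ we adapt the argument of [16]. For $p\ge4$ we use the fact that the convex hull of the Walsh functions contains the indicator of every linear subspace of $\mathbb F_2^d$. The number of these subspaces is exponential in $d^2\asymp\log^2M$, which explains the additional logarithm.

### 3.4 Lower bound for least squares

**Theorem 3.** *For every $n\ge4$ there are a dictionary of size $M\asymp\sqrt n$ and a distribution satisfying Assumptions 1 and 2, with $f^*$ in the dictionary, such that any least squares estimator $\hat f_{\mathtt{LS}}$ over the convex hull satisfies*
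$$\mathcal R_p(\hat f_{\mathtt{LS}})\ge c\,n^{-1/(2p)}.$$

For this value of $M$, the optimal rate is $n^{-1/4}$ if $p<4$ and $(\log^2(n)/n)^{1/p}$ if $p\ge4$. The loss described in the introduction therefore does occur for least squares.

### 3.5 Extension to kernel classes

Let $\varphi_p^{\mathtt K}(n)=n^{-1/4}$ if $p<4$, and $\varphi_p^{\mathtt K}(n)=(\log(e+n)/n)^{1/p}$ if $p\ge4$.

**Theorem 4.** *Let $\mathcal F$ be the unit ball of a separable reproducing kernel Hilbert space whose kernel is measurable and at most 1 on the diagonal. If $|f^*|\le1$ and Assumption 2 holds, then*
$$\mathcal R_p(\hat f_{\mathcal F})\le4\inf_{f\in\mathcal F}\|f-f^*\|_p+C\varphi^{\mathtt K}_p(n).$$
*For the kernel $\mathbf 1_{\{x=x'\}}$ on $\mathbb N$ and a suitable design, every estimator has risk at least $c\varphi_p^{\mathtt K}(n)$ for some $f^*\in\mathcal F$.*

No condition on the eigenvalues or eigenfunctions of the kernel is needed.

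## 4 Conclusion

We have determined the distribution-free rates of convex aggregation in $L^p$ for all $2\le p<\infty$. For large dictionaries, strengthening the norm costs only a constant as long as $p<4$. From $p=4$ on, convex aggregation is within a logarithmic factor of model selection. We have not optimized the leading constant 4, and we do not claim that $\hat f_{\mathtt C}$ can be computed in polynomial time when $p>2$.

## References

1. R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
2. A. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
3. J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. *Ann. Statist.*, 37, 2009.
4. Y. Baraud. Tests and estimation strategies associated to some loss functions. *Probab. Theory Related Fields*, 180, 2021.
5. J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 162, 1989.
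6. O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
7. L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
8. J. Fan and Q. Yao. Efficient estimation of conditional variance functions in stochastic regression. *Biometrika*, 85, 1998.
9. D. Foster and V. Syrgkanis. Orthogonal statistical learning. *Ann. Statist.*, 51, 2023.
10. M. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 24, 2015.
11. A. Goldenshluger. A universal procedure for aggregating estimators. *Ann. Statist.*, 37(1):542–568, 2009.
12. A. Juditsky and A. Nemirovski. Functional aggregation for nonparametric regression. *Ann. Statist.*, 28, 2000.
13. G. Lecué. Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli*, 19, 2013.
14. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1980–1981.
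15. D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
16. A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
17. T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.

# Appendix

The standard tools, Lemmas 3–5, are collected in Section F.

## A Proof of Theorem 1

Steps 1–3 apply to any class $\mathcal F$ of functions with values in $[-1,1]$ for which (1) is defined. Fix $\bar f\in\mathcal F$ and write $\hat f=\hat f_{\mathcal F}$. Introduce the nonnegative variables
$$\Omega=\sup_{w\in\mathcal F-\mathcal F}\Big\{P_n[\xi\psi(w)]-\tfrac1{22}\|w\|_{p,n}^p\Big\},\qquad
\Omega'=\sup_{w\in\mathcal F-\mathcal F}\Big\{\|w\|_p^p-\tfrac{12}{11}\|w\|_{p,n}^p\Big\}.$$

**Step 1. A deterministic inequality.** Let $b=\|\bar f-f^*\|_{p,n}$ and $\kappa=\frac12-\frac1{22}=\frac5{11}$. For $h\in\mathcal F$, put $w=h-\bar f$ and $x=\|w\|_{p,n}$. By Hölder's inequality,
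$$T_n(\bar f,h)=P_n[\psi(w)(\xi+f^*-\bar f)]-\tfrac12x^p\le\Omega+bx^{p-1}-\kappa x^p.\tag{2}$$
Moreover,
$$\max_{x\ge0}\,(bx^{p-1}-\kappa x^p)=\frac bp\Big(1-\frac1p\Big)^{p-1}\Big(\frac b\kappa\Big)^{p-1}\le\frac b4\Big(\frac b\kappa\Big)^{p-1}.$$
Antisymmetry and (1) give $-T_n(\bar f,\hat f)\le\max_hT_n(\bar f,h)$. We apply (2) to both sides. With $\hat x=\|\hat f-\bar f\|_{p,n}$, we obtain
$$\kappa\hat x^p-b\hat x^{p-1}\le2\Omega+\tfrac b4(b/\kappa)^{p-1}.$$
If $\hat x>11b/4$, then $b/\kappa\le\hat x$, and so $\kappa\hat x^{p-1}(\hat x-11b/4)\le2\Omega$. In all cases,
$$\hat x\le\tfrac{11}4b+(5\Omega)^{1/p}.$$
By definition of $\Omega'$, we have $\|\hat f-\bar f\|_p\le\frac{12}{11}\hat x+(\Omega')^{1/p}$. Since $\mathbb Eb^p=\|\bar f-f^*\|_p^p$, Minkowski's inequality yields
$$\mathcal R_p(\hat f)\le4\|\bar f-f^*\|_p+C(\mathbb E\Omega+\mathbb E\Omega')^{1/p}.\tag{3}$$

**Step 2. Control of $\mathbb E\Omega$.** Let $U_X=\{(w(X_i)/2)_{i\le n}:w\in\mathcal F-\mathcal F\}$. Given the design, $\Omega$ is a convex function of $(\xi_i)$. We claim that its expectation does not decrease if each $\xi_i$ is replaced by $\sqrt{2\pi}\,g_i$.

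In the Gaussian case, add independent Gaussian noise and use Jensen's inequality. In the bounded case, first replace $\xi_i$ by $\xi_i-\xi_i'$, where $\xi_i'$ is a conditionally independent copy. This variable is symmetric and bounded by 2, so convexity lets us replace it by $2\varepsilon_i$, where $\varepsilon_i$ is a random sign. Finally, use $\mathbb E[g_i\mid\operatorname{sign}g_i]=\sqrt{2/\pi}\,\operatorname{sign}g_i$. This proves the claim.

By homogeneity of $\psi$, for some $K$ depending only on $p$,
$$\mathbb E\Omega\le(C/n)\,\mathbb E\,\mathcal G_K(U_X).\tag{4}$$

**Step 3. Control of $\mathbb E\Omega'$.** Write
$$P_X-\tfrac{12}{11}P_n=\tfrac{23}{22}(P_X-P_n)-\tfrac1{22}(P_X+P_n).$$
Symmetrization with an independent sample gives
$$\mathbb E\Omega'\le\frac2n\,\mathbb E\sup_{w\in\mathcal F-\mathcal F}\sum_i\Big(\tfrac{23}{22}\varepsilon_i-\tfrac1{22}\Big)|w(X_i)|^p.$$
We replace $\varepsilon_i$ by $\sqrt{\pi/2}\,g_i$ as above. On $[-2,2]$ we have $\big||s|^p-|t|^p\big|\le4|\psi(s)-\psi(t)|$. By Lemma 3, the bound (4) therefore holds for $\Omega'$ as well, possibly with another $K$.

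**Step 4. Conclusion.** If the claimed rate equals 1, the result follows from $|\hat f-\bar f|\le2$. Otherwise, the bound for $\hat f_{\mathtt C}$ follows from Steps 1–3 and Proposition 1, because $U_X\subset\operatorname{conv}\{\pm(f_j(X_i))_i\}$.

For $\hat f_{\mathtt{MS}}$, the set $U_X$ has at most $M^2$ elements. Let $u$ be the maximizer in $\mathcal G_K(U_X)$ and $B=\mathbb E\sum_i|u_i|^p$. Since $\psi(u_i)^2\le|u_i|^p$, Lemma 4 gives
$$\mathcal G_K(U_X)\le2K\sqrt{LB}-B\le K^2L.\qquad\square$$

## B Proof of Proposition 1

By continuity and monotone convergence, it suffices to bound the supremum over an arbitrary finite subset of $U$. Let $u=u(g)$ be a maximizer over this subset. Set $v_{M+j}=-v_j$ and fix a representation $u=\sum_{j\le2M}\lambda_jv_j$ with $\lambda=\lambda(u)\in\Lambda^{2M}$. For a deterministic set $J\subset[n]$, define
$$\mathcal E(J)=\mathbb E\sum_{i\in J}g_i\psi(u_i),\qquad B=\mathbb E\sum_{i=1}^n|u_i|^p,\qquad A=n\varphi_p(n,M)^p.$$
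We will show that
$$\mathcal E([n])\le CA^{1/4}(A+B)^{3/4}.\tag{5}$$
Young's inequality then gives $K\mathcal E([n])-B\le C_{p,K}A$, which is the proposition.

We need two lemmas. The first holds for any function $u$ of $g$ with values in $[-1,1]^n$. It combines chaining by mutual information [2] with the antithetic differences of multilevel Monte Carlo [10].

**Lemma 1.** *Let $\beta=p-2$ if $p<4$, and $\beta=1$ if $p\ge4$. Let $0\le s_i\le s\le1$ for $i\in J$. Suppose that there are random vectors $V^{(r)}\in\mathbb R^J$, $r=0,1,\dots$, such that*

1. *$\mathbb P\big(|V_i^{(r)}-u_i|>x2^rs_i\mid g\big)\le2e^{-x^2/2}$ for all $x\ge0$ and $i\in J$;*
2. *$I(g;V^{(r)})\le H(1+r)4^{-r}$;*
3. *$\mathbb E[V_i^{(0)}\mid g]=u_i$ for $i\in J$.*

*Then $\mathcal E(J)\le C\sqrt{Hs^\beta Q}$, where $Q=B+\sum_{i\in J}s_i^p$.*

*Proof.* All vectors are restricted to $J$. We may assume that the $V^{(r)}$ are independent given $g$. We use repeatedly that $0\le\beta<2$ and $2p-2-\beta\ge p$.

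**Step 1. From $u$ to $V^{(0)}$.** If $p=2$, condition 3 gives $\mathcal E(J)=\mathbb E\langle g,\psi(V^{(0)})\rangle$. Suppose now that $p>2$, and let $\alpha=1\wedge(p-2)$.

Given $g$, let $W_j$ and $W_j'$ be two independent averages of $2^j$ independent copies of $V^{(0)}$. By conditions 1 and 3 and the Marcinkiewicz–Zygmund inequality, for every $q\ge1$,
$$\mathbb E\big[|W_{j,i}-u_i|^q\mid g\big]^{1/q}\le C_q2^{-j/2}s_i.\tag{6}$$
Define
$$D_j=\psi\Big(\frac{W_j+W_j'}2\Big)-\frac{\psi(W_j)+\psi(W_j')}2 .$$
Then $\mathbb E[D_j\mid g]=\mathbb E[\psi(W_{j+1})\mid g]-\mathbb E[\psi(W_j)\mid g]$. By (6), $\mathbb E[\psi(W_j)\mid g]$ tends to $\psi(u)$ uniformly in $g$. Hence
$$\mathcal E(J)-\mathbb E\langle g,\psi(V^{(0)})\rangle=\sum_{j\ge0}\mathbb E\langle g,D_j\rangle.\tag{7}$$
Since $\psi'(t)=(p-1)|t|^{p-2}$, we have
$$|D_{j,i}|\le C|W_{j,i}-W'_{j,i}|^{1+\alpha}\big(|W_{j,i}|+|W'_{j,i}|\big)^{p-2-\alpha}.$$
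By (6) and the Cauchy–Schwarz inequality,
$$\mathbb E[D_{j,i}^2\mid g]\le C2^{-j(1+\alpha)}s_i^{2+2\alpha}(|u_i|+s_i)^{2p-4-2\alpha}\le C2^{-j(1+\alpha)}s^\beta(|u_i|+s_i)^p.$$
Also $I(g;D_j)\le2^{j+1}H$. By Lemma 4, the $j$-th term of (7) is at most $C2^{-j\alpha/2}\sqrt{Hs^\beta Q}$. These bounds are summable.

**Step 2. From $V^{(0)}$ to zero.** Let $\tilde V_i^{(r)}=V_i^{(r)}\mathbf 1\{|V_i^{(r)}|>2r2^rs_i\}$, so that $\tilde V^{(0)}=V^{(0)}$. Fix $i$ and $r$, and write
$$\tau=r2^rs_i,\qquad z=|V_i^{(r)}-u_i|,\qquad y=|\psi(\tilde V_i^{(r)})-\psi(u_i)|.$$
We always have $|\tilde V_i^{(r)}-u_i|\le z+2\tau$. There are three cases.

- If $z\le\tau$ and $|u_i|\le\tau$, then $\tilde V_i^{(r)}=0$ and $y^2=|u_i|^{2p-2}\le\tau^\beta|u_i|^p$.
- If $z\le\tau<|u_i|$, then $y^2\le C\tau^2|u_i|^{2p-4}\le C\tau^\beta|u_i|^p$.
- If $z>\tau$, then $y^2\le Cz^2(|u_i|+z)^{2p-4}\le C(z^\beta|u_i|^p+z^{2p-2})$.

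Condition 1 gives $\mathbb E[z^\beta\mid g]\le C(2^rs)^\beta$. Together with the Cauchy–Schwarz inequality, it also gives
$$\mathbb E[z^{2p-2}\mathbf 1_{\{z>\tau\}}\mid g]\le C(2^rs_i)^{2p-2}e^{-r^2/4}\le Cs^\beta s_i^p.$$
Summing over $i$, we obtain
$$\delta_r^2:=\mathbb E\sum_{i\in J}\big(\psi(\tilde V_i^{(r)})-\psi(u_i)\big)^2\le C(1+r)^22^{r\beta}s^\beta Q.$$
Lemma 4 and condition 2 now yield
$$\mathbb E\big\langle g,\psi(\tilde V^{(r)})-\psi(\tilde V^{(r+1)})\big\rangle\le C(1+r)^{3/2}2^{-r(1-\beta/2)}\sqrt{Hs^\beta Q}.$$
These bounds are summable because $\beta<2$. Finally,
$$|\mathbb E\langle g,\psi(\tilde V^{(r)})\rangle|\le\sqrt{2H(1+r)4^{-r}}\,(\delta_r+\sqrt n)\longrightarrow0.$$
Thus $\mathbb E\langle g,\psi(V^{(0)})\rangle\le C\sqrt{Hs^\beta Q}$, and Step 1 completes the proof. $\square$

The second lemma builds sup-norm approximations from a mistake bound, as in [17]. Here the algorithm is not restarted when the scale changes.

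**Lemma 2.** *If $p\ge4$, then*
$$\mathcal E(J)\le C\sqrt{BL\log(e+|J|/L)}+CL.$$

*Proof.* We may assume that $m=|J|\ge1$. Let $k_0=\lceil\log(e+m/L)\rceil$ and $\gamma_k=2^{-k}$.

**Step 1. Encoding the level sets.** For $a\in\mathbb R^J$, define $q(a)\in\Lambda^{2M}$ and $v(a)$ by
$$q_j(a)\propto\exp\Big(\sum_{i\in J}a_iv_{j,i}\Big),\qquad v(a)=\sum_jq_j(a)v_j.$$
Start from $a=0$ and run phases $k=1,\dots,k_0$ in order. In phase $k$, as long as some $i\in J$ satisfies $|u_i-v(a)_i|>\gamma_k/4$, take the first such $i$ and add $\eta=(\gamma_k/4)\operatorname{sign}(u_i-v(a)_i)$ to $a_i$.

By Hoeffding's lemma, such an update changes $\mathrm{KL}(\lambda\,\|\,q(a))$ by
$$-\eta u_i+\log\sum_jq_j(a)e^{\eta v_{j,i}}\le-\eta\big(u_i-v(a)_i\big)+\frac{\eta^2}2\le-\frac{\gamma_k^2}{32}.$$
This divergence is nonnegative and initially at most $L$. Hence the numbers $N_k$ of updates in the successive phases satisfy
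$$\sum_kN_k\gamma_k^2\le32L.\tag{8}$$
Let $S_k=\{i\in J:|v(a)_i|>\gamma_k/2\}$, evaluated at the end of phase $k$. Then
$$\{i\in J:|u_i|>\gamma_k\}\subset S_k\subset\{i\in J:|u_i|>\gamma_k/4\},$$
and consequently
$$\sum_k\gamma_k^p\,\mathbb E|S_k|\le CB.\tag{9}$$

Record phase $k$ by its $2m$ update counts, one for each index and sign. We compare the law of this record with a product of geometric laws $t\mapsto(1-\mu)\mu^t$, where $\mu=L/(m+L)$. This shows that its entropy is at most
$$2m\log(1+L/m)+\mathbb E[N_k]\log(1+m/L)\le2L+\mathbb E[N_k]\log(1+m/L).$$
The first $k$ records determine $S_k$. Since $\sum_{k\ge l}\gamma_k^2\le\frac43\gamma_l^2$, inequality (8) shows that the entropies $H_k$ of the sets $S_k$ satisfy
$$\sum_k\gamma_k^2H_k\le CLk_0.\tag{10}$$

**Step 2. Summing over the levels.** Let $[t]_\gamma$ be the projection of $t$ onto $[-\gamma,\gamma]$, and let $\psi_k(t)=\psi([t]_{2\gamma_k})-\psi([t]_{\gamma_k})$. On $[-1,1]$,
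$$\psi(t)=\psi([t]_{\gamma_{k_0}})+\sum_{k=1}^{k_0}\psi_k(t).$$
The function $\psi_k$ vanishes on $[-\gamma_k,\gamma_k]$, is $C\gamma_k^{p-2}$-Lipschitz, and is bounded by $C\gamma_k^{p-1}$.

For a fixed set $S$, the maximal inequality for $2M$ Gaussian variables gives
$$\mathbb E\sup_{v\in U}\sum_{i\in S}g_iv_i\le\sqrt{2L|S|}.\tag{11}$$
Let $\Phi_S(g)=\sup_{v\in U}\sum_{i\in S}g_i\psi_k(v_i)$. By Lemma 3 and (11), its mean is at most $C\gamma_k^{p-2}\sqrt{L|S|}$. It is $C\gamma_k^{p-1}\sqrt{|S|}$-Lipschitz in $g$. Since $\sum_{i\in J}g_i\psi_k(u_i)\le\Phi_{S_k}(g)$, Lemma 4 gives
$$\mathbb E\sum_{i\in J}g_i\psi_k(u_i)\le C\sqrt{\gamma_k^p\,\mathbb E|S_k|}\ \sqrt{\gamma_k^{p-4}\big(L+\gamma_k^2H_k\big)}.$$
We sum over $k$ using $\gamma_k^{p-4}\le1$, the Cauchy–Schwarz inequality, (9) and (10). The sum is at most $C\sqrt{BLk_0}$.

By Lemma 3 and (11), the remaining term $\psi([u_i]_{\gamma_{k_0}})$ contributes at most $C\gamma_{k_0}^2\sqrt{Lm}\le CL$. $\square$

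We now prove (5), starting with two applications of Lemma 1.

**Sampling from the weights.** This is Maurey's method [14]. Let $s_i=s=2^{-R}$ for an integer $R\ge0$. For $r\le R$, let $V^{(r)}$ be the average of $k=4^{R-r}$ vectors $v_j$ drawn independently according to $\lambda$. For $r>R$, let $V^{(r)}=0$.

Condition 3 is clear. Condition 1 follows from Hoeffding's inequality when $r\le R$, and from $|u_i|\le1$ when $r>R$. An average of $k$ of the vectors takes at most $\binom{2M+k-1}{k}\le(e(1+2M/k))^k$ values, so condition 2 holds with $H=Cs^{-2}\log(e+Ms^2)$. Hence, for $p<4$ and any $J$,
$$\mathcal E(J)\le C\sqrt{s^{p-4}\log(e+Ms^2)\,\big(B+|J|s^p\big)}.\tag{12}$$

**Gaussian perturbation.** This step plays the role of the entropy estimates for subspaces of $L^p$ in [5]. Let $\Sigma=\mathbb E[uu^\top]$. This matrix has rank at most $M$, and its range contains $u$ almost surely. Put $s_i=\Sigma_{ii}^{1/2}$ and, for $s\in(0,1]$, let $J_s=\{i:s_i>s\}$. By Jensen's inequality,
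$$|J_s|\,s^p\le\sum_is_i^p\le B.\tag{13}$$
Take $V^{(r)}=u+2^rG$, where $G\sim\mathcal N(0,\Sigma)$ is independent of $g$. Conditions 1 and 3 hold. With $\Sigma^+$ the pseudo-inverse of $\Sigma$,
$$I(g;V^{(r)})\le\mathbb E\,\mathrm{KL}\big(\mathcal N(u,4^r\Sigma)\,\|\,\mathcal N(0,4^r\Sigma)\big)=\frac{\mathbb E[u^\top\Sigma^+u]}{2\cdot4^r}\le M4^{-r}.$$
Lemma 1, applied to the complement of $J_s$, gives
$$\mathcal E([n]\setminus J_s)\le C\sqrt{Ms^\beta B}.\tag{14}$$

**Case $p<4$ and $M>\sqrt n$.** Choose a dyadic $s$ with $\varphi_p/2<s\le\varphi_p=(\ell/n)^{1/4}$. Then $\log(e+Ms^2)\le C\ell$ and $s^{p-4}\ell\asymp ns^p\asymp A$. Inequality (12) with $J=[n]$ gives $\mathcal E([n])\le C\sqrt{A(A+B)}$.

**Case $p<4$ and $M\le\sqrt n$.** Choose a dyadic $s\le1$ with $s\asymp M^{-1/2}$. Then $s^{p-4}\asymp Ms^{p-2}\asymp M^{2-p/2}=A$. We use (12) and (13) on $J_s$, and (14) on its complement. This gives $\mathcal E([n])\le C\sqrt{AB}$.

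**Case $p\ge4$.** Here $A\ge L\ge1$. Take $s=1/M$. By (14), the complement of $J_s$ contributes at most $C\sqrt B$. By (13), $|J_s|\le n\wedge(M^pB)$.

If $n\le M$, then $L\log(e+|J_s|/L)\le A$. If $n>M$, we use $\log M\le C\log(e+M/L)$ to get
$$L\log(e+|J_s|/L)\le pL\log M+L\log(e+B/L)\le C\big(A+\sqrt{AB}\big).$$
In both cases, Lemma 2 gives $\mathcal E(J_s)\le CA^{1/4}(A+B)^{3/4}$.

Thus (5) holds in all three cases. $\square$

## C Proof of Theorem 2

Let $d=\lfloor\log_2M\rfloor$ and $D=2^d$. Let $\nu$ be uniform on $\mathbb F_2^d$. The Walsh functions $\chi_z(x)=(-1)^{z\cdot x}$, $z\in\mathbb F_2^d$, are orthonormal in $L^2(\nu)$. We extend them by zero to an extra point $*$.

The dictionary consists of the functions $a\chi_z$, with repetitions if $M>D$, where $a$ is a small absolute constant. In each step below we apply Lemma 5 to a subset of $\operatorname{conv}\{\chi_z\}$ with an absolute constant $\kappa_0$. One value of $a$ therefore serves in all cases.

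**Step 1. Model selection.** Take all $D$ Walsh functions, with $v=\Delta=1$ and $\rho=1\wedge(d/n)$. Then $n\rho v\le d$, and Lemma 5 gives the rate $(1\wedge L/n)^{1/p}$. This also proves the bound for convex aggregation when $p\ge4$ and $d=1$.

**Step 2. The case $p<4$.** For an integer $1\le k\le D/2$, choose $k$ disjoint blocks of $q=\lfloor D/k\rfloor\ge2$ Walsh functions. The Gilbert–Varshamov bound gives a subset of $[q]^k$ with pairwise Hamming distances at least $k/4$, whose cardinality $m$ satisfies
$$\log m\ge ck\log q\ge c'k\log(eD/k).$$
To each word we associate the average of the $k$ Walsh functions it selects. Orthonormality and monotonicity of the $L^p(\nu)$ norms allow us to take $v=1/k$ and $\Delta=(2k)^{-p/2}$.

If $M\le\sqrt n$, take $k=D/2$ and $\rho=M^2/n$. Then $n\rho v\le16k$ and $\rho\Delta\ge M^{2-p/2}/n$.

If $M>\sqrt n$, take $k=(D/2)\wedge\lceil\sqrt{n/\ell}\,\rceil$ and $\rho=1$. Then $k\asymp1\vee\sqrt{n/\ell}$ and $\log(eD/k)\ge c\ell$. It follows that $nv\le C\log m$ and $\Delta^{1/p}\ge c\varphi_p(n,M)$.

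**Step 3. The case $p\ge4$ and $d\ge2$.** For a linear subspace $E\subset\mathbb F_2^d$, we have the classical identity
$$\mathbf 1_E=\frac1{|E^\perp|}\sum_{z\in E^\perp}\chi_z.$$
Take the indicators of all subspaces of codimension $t$, where $1\le t\le d/2$. Counting the graphs of linear maps from $\mathbb F_2^{d-t}$ to $\mathbb F_2^t$ shows that $m\ge2^{t(d-t)}\ge2^{td/2}$.

Two distinct subspaces of the same dimension share at most half of their points. We may therefore take $v=\Delta=2^{-t}$. With $\rho=1\wedge(td2^t/n)$, we get
$$n\rho v\le td\le C\log m,\qquad\rho\Delta=2^{-t}\wedge\frac{td}n.$$

If $n<4d$, take $t=1$, so that $\rho\Delta\ge1/4$. Otherwise, take the largest integer $t\le d/2$ such that $4^t\le n/d$. Then $td2^t\le n$, so $\rho\Delta=td/n$. Moreover, $d\asymp L$ and
$$t\ge c\,\big(d\wedge\log(n/d)\big)\ge c'\log\big(e+(n\wedge M)/L\big).$$
Lemma 5 gives the result. $\square$

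## D Proof of Theorem 3

Let $D=2^d\in(\sqrt n/2,\sqrt n\,]$. The design puts mass $n^{-1/2}$ on $*$ and spreads the rest uniformly over $\mathbb F_2^d$. The response is a random sign independent of $X$, so $f^*=0$.

The dictionary consists of $0$ and the $2D$ functions $\pm\chi_z+\mathbf 1_{\{*\}}$. Its convex hull is
$$\Big\{f_{\theta,t}=\sum_z\theta_z\chi_z+t\mathbf 1_{\{*\}}\ :\ |\theta|_1\le t\le1\Big\},$$
where $|\cdot|_q$ denotes the $\ell_q$ norm. Let $\zeta_z=P_n[Y\chi_z]$ and $\zeta_*=P_n[Y\mathbf 1_{\{*\}}]$. The least squares parameters $(\hat\theta,\hat t)$ maximize
$$\Gamma(\theta,t)=2\sum_z\zeta_z\theta_z+2t\zeta_*-P_nf_{\theta,t}^2.$$

**Step 1. Lower bound on the maximum.** We have $\mathbb E\zeta_z^2\ge1/(2n)$ and $\mathbb E\zeta_z^4\le3/n^2$. Hölder's inequality then gives $\mathbb E|\zeta_z|\ge1/(5\sqrt n)$.

Take $t=1/20$ and $\theta_z=t\operatorname{sign}(\zeta_z)/D$. By Parseval's identity, $\sum_{x\ne*}f_{\theta,t}(x)^2\le t^2$. Also,
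$$\mathbb E\max_{x\ne*}P_n\{x\}\le\frac1D+\Big(\sum_x\operatorname{Var}P_n\{x\}\Big)^{1/2}\le\frac3{\sqrt n}.$$
Hence $\mathbb EP_nf_{\theta,t}^2\le4t^2/\sqrt n$, and
$$\mathbb E\Gamma(\hat\theta,\hat t)\ge\frac{2t/5-4t^2}{\sqrt n}=\frac1{100\sqrt n}.$$

**Step 2. Upper bound on the maximum.** Theorem 1 with $p=2$ gives $\mathbb E|\hat\theta|_2^2\le2\,\mathbb E\|\hat f_{\mathtt{LS}}\|_2^2\le C/\sqrt n$. Since $|\hat\theta|_{4/3}\le\hat t^{1/2}|\hat\theta|_2^{1/2}$, Hölder's inequality yields
$$\mathbb E\sum_z\zeta_z\hat\theta_z\le\Big(\sum_z\mathbb E\zeta_z^4\Big)^{1/4}(\mathbb E\hat t)^{1/2}\big(\mathbb E|\hat\theta|_2^2\big)^{1/4}\le C\sqrt{\mathbb E\hat t/n}.$$
We also have $\mathbb E[\hat t\zeta_*]\le\sqrt{\mathbb E\hat t/n}$. Comparing with Step 1 shows that $\mathbb E\hat t\ge c$. Therefore
$$\mathbb E\|\hat f_{\mathtt{LS}}\|_p^p\ge n^{-1/2}\,\mathbb E\hat t^{\,p}\ge cn^{-1/2}.\qquad\square$$

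## E Proof of Theorem 4

**Step 1. Upper bound.** The criterion (1) depends only on the values at the design points, and these range over a compact set. The estimator is thus well defined. By Steps 1–3 of Section A, it suffices to prove (5) with $A=n\varphi_p^{\mathtt K}(n)^p$ for
$$U=\{(\langle\theta,x_i\rangle)_{i\le n}:|\theta|_2\le1\},$$
where $x_1,\dots,x_n$ are Euclidean vectors of norm at most 1. Write the maximizer as $u_i=\langle\theta,x_i\rangle$, with $\theta=\theta(g)$.

For $p<4$, take $s_i=s=n^{-1/4}$ and $V_i^{(r)}=\langle\theta+2^rsG,x_i\rangle$, where $G$ is an independent standard Gaussian vector. Comparison with $\mathcal N(0,4^rs^2\mathrm{Id})$ gives $I(g;V^{(r)})\le s^{-2}4^{-r}$. Lemma 1 then yields
$$\mathcal E([n])\le C\sqrt{s^{p-4}(B+ns^p)}=C\sqrt{A(A+B)}.$$

For $p\ge4$, the proof of Lemma 2 uses the structure of $U$ only to establish (8) and (11). Both hold here with $L=1$. For (8), run the same algorithm with $v(a)_i=\langle\sum_la_lx_l,x_i\rangle$. The potential $\frac12|\theta-\sum_la_lx_l|_2^2$ is initially at most $1/2$, and an update changes it by at most $-\eta(u_i-v(a)_i)+\eta^2/2$. For (11), use $\mathbb E|\sum_{i\in S}g_ix_i|_2\le\sqrt{|S|}$. Hence $\mathcal E([n])\le C\sqrt{AB}+C$, which implies (5).

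**Step 2. Lower bound.** The class is the unit ball of $\ell_2(\mathbb N)$. We apply Lemma 5 with $\rho=1$ and $\nu$ uniform on $D$ points.

For $p<4$, let $k=\lceil\sqrt n\,\rceil$ and group $D=2k$ points into pairs. Take the functions $k^{-1/2}\mathbf 1_S$, where $S$ selects one point from each pair according to a binary Gilbert–Varshamov code of distance at least $k/4$. Then $\log m\ge ck$, $v=1/(2k)$ and $\Delta=k^{-p/2}/4$. In particular, $nv\le k/2$.

For $p\ge4$, let $D=2\vee\lceil n/\log(e+n)\rceil$ and take the indicators of single points. Then $v=\Delta=1/D$ and $nv\le\log(e+n)\le C\log D$.

In both cases, $\Delta^{1/p}\ge c\varphi_p^{\mathtt K}(n)$. $\square$

## F Technical lemmas

**Lemma 3** (Sudakov–Fernique inequality, see [1, Section 2.2]). *Let $(G_t)$ and $(G_t')$ be separable, almost surely bounded Gaussian processes with the same mean function. If $\operatorname{Var}(G_t-G_s)\le\operatorname{Var}(G'_t-G'_s)$ for all $s,t$, then $\mathbb E\sup_tG_t\le\mathbb E\sup_tG_t'$.*

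Besides data processing, we use two standard facts on mutual information.

- For every law $\pi$, $I(g;W)\le\mathbb E\,\mathrm{KL}(P_{W\mid g}\,\|\,\pi)$. In particular, $I(g;W)$ is at most the entropy of $W$ when $W$ is discrete.
- If $W$ and $W'$ are independent given $g$, then $I(g;(W,W'))\le I(g;W)+I(g;W')$.

The next lemma is a variant of the bound of [15].

**Lemma 4.** *For each $w$, let $\Phi_w:\mathbb R^n\to\mathbb R$ be $b(w)$-Lipschitz, with $\mathbb E\Phi_w(g)=\mu(w)$. Let $W$ be a random element such that $\mu(W)$ and $b(W)^2$ are integrable. Then*
$$\mathbb E\Phi_W(g)\le\mathbb E\mu(W)+\sqrt{2I(g;W)\,\mathbb Eb(W)^2}.$$
*In particular, a random vector $W$ satisfies $|\mathbb E\langle g,W\rangle|\le\sqrt{2I(g;W)\,\mathbb E\sum_iW_i^2}$.*

*Proof.* By Gaussian concentration, for every fixed $w$ and every $\eta>0$,
$$\mathbb E\exp\big(\eta(\Phi_w(g)-\mu(w))-\eta^2b(w)^2/2\big)\le1.$$
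Apply the Donsker–Varadhan inequality to the joint law of $(g,W)$ and the product of its marginals. This gives
$$\eta\,\mathbb E[\Phi_W(g)-\mu(W)]\le I(g;W)+\eta^2\,\mathbb Eb(W)^2/2.$$
It remains to optimize over $\eta$. $\square$

**Lemma 5.** *Let $P_X=\rho\nu+(1-\rho)\delta_*$, where $\nu$ is a probability measure and $0<\rho\le1$. Let $\mathcal H$ be a set of $m\ge2$ functions with values in $[-1,1]$ that vanish at $*$. Suppose that, for all distinct $h,h'\in\mathcal H$,*
$$\int h^2\,d\nu\le v,\qquad\int|h-h'|^p\,d\nu\ge\Delta,\qquad n\rho v\le\kappa_0\log m.$$
*Let $0<a\le\frac12\wedge(48\kappa_0)^{-1/2}$. Then, for $Y\in\{-1,1\}$ or for standard Gaussian noise, every estimator satisfies*
$$\max_{f^*\in a\mathcal H}\mathcal R_p(\tilde f)\ge\frac a{10}(\rho\Delta)^{1/p}.$$

*Proof.* In both models, the Kullback–Leibler divergence between responses with means $y,y'\in[-\frac12,\frac12]$ is at most $\frac43(y-y')^2$. The pairwise divergences between the laws of the sample are therefore at most $6a^2n\rho v\le\frac18\log m$.

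By Fano's inequality if $m\ge3$, and by Pinsker's inequality if $m=2$, every test errs with probability at least $1/5$ under some hypothesis. Apply this to the test that selects the element of $a\mathcal H$ closest to $\tilde f$. Whenever this test errs, $\|\tilde f-f^*\|_p\ge\frac a2(\rho\Delta)^{1/p}$. $\square$
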